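\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\Tail}{\operatorname{Tail}}

\title{A sharp criterion for removing the boundary singularity\\ of the variable-order fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when an integer limit of the order removes the boundary singularity of the Dirichlet problem $(-\Delta)^{\alpha(x)/2}u=f$, $0<\alpha_{min}\le\alpha\le2$, in a smooth bounded domain $\Omega\subset\R^d$. Suppose that $\alpha$ is smooth in $\Omega$ and tends to $2$ at $\partial\Omega$, with $\operatorname{dist}(\cdot,\partial\Omega)|\nabla\alpha|$ bounded, and that $f$ is smooth, bounded and positive. We prove that $u$ grows linearly along the normal at $z\in\partial\Omega$ if and only if $\int_\Omega(2-\alpha(y))|y-z|^{-d}dy<\infty$. If $\alpha$ and $f$ are smooth up to the boundary and $2-\alpha$ vanishes there to order exactly $k\ge1$, then $u\in C^{k+1,\theta}(\Ob)$ for all $\theta<1$, and in general $u\notin C^{k+1,1}(\Ob)$. For smooth orders, all solutions with smooth data lie in $C^2(\Ob)$ exactly when $\alpha=2$ on $\partial\Omega$, and in $C^\infty(\Ob)$ exactly when $2-\alpha$ vanishes to infinite order. For smooth data and $k\ge2$ we deduce that a monotone difference scheme on a uniform grid is of second order in the maximum norm, with no assumption on the solution.
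\end{abstract}

\section{Introduction}

Tracer plumes in heterogeneous aquifers have heavy tails, and space-fractional diffusion equations (sFDEs) reproduce them by allowing particles to make long jumps \cite{Ben}. The order of the equation is the tail index of the jumps. In a medium whose structure changes from place to place, it is natural to let the order depend on the position.

On a bounded domain the long jumps have a side effect. Solutions of constant-order sFDEs are singular at the boundary, however smooth the data are. This was shown for two-sided equations on an interval by Ervin et al.\ \cite{EHR}. For the fractional Laplacian of order $\alpha<2$, solutions behave like $\delta^{\alpha/2}$, where $\delta$ is the distance to the boundary \cite{Grubb,RS}. Their gradients are therefore unbounded, and standard schemes on uniform meshes lose much of their accuracy \cite{HW}.

Zheng and Wang \cite{ZW} proposed to cure the singularity by letting the order tend to an integer at the boundary. Their principle is that solutions then become as regular as those of integer-order equations. It is the reason given for the variable-order model in the work of Jia, Zheng and Wang \cite{JZW}, where a fast solver was built on it. The model in \cite{JZW} is one-dimensional and one-sided, and its fractional term is dominated by $-u''$, so that $u''$ solves a Volterra equation of the second kind. This reduction is unavailable if particles jump in all directions or if the fractional term is the leading one. A related remedy, in which the interaction range rather than the order is changed near the boundary, is studied in \cite{TD}.

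The existing boundary theory does not decide whether the principle holds in these cases. It covers operators of a fixed order \cite{GR,Grubb,RS}, translation-invariant operators whose order varies with the scale \cite{CCH,KKLL}, and fractional perturbations of the Laplacian \cite{AAC}. For a position-dependent order, the associated processes and heat kernels have been constructed in the whole space \cite{Bass,KN,KKS}. Difference schemes for the variable-order fractional Laplacian were developed in \cite{HSZD,ZZ}, with an accuracy that depends on the regularity of the solution. We know of no result that determines this regularity up to the boundary.

In this paper we settle the principle for the Dirichlet problem of $(-\Delta)^{\alpha(x)/2}$ in smooth domains of any dimension, with no added Laplacian. For $\alpha$ smooth on $\Ob$ and positive sources we first show that $u\asymp\delta^{\alpha(x)/2}$, so the only integer limit that can help is $2$. This limit alone is not enough. If $\alpha\to2$ at the boundary and $\delta|\nabla\alpha|$ is bounded, we find $\ln(u/\delta)$ to leading order and obtain a necessary and sufficient integral test for linear growth at each boundary point. For smooth data, if $2-\alpha$ vanishes to order exactly $k\ge1$, then $u\in C^{k+1,\theta}(\Ob)$ for all $\theta<1$, and a logarithmic term generally excludes $\theta=1$. Thus the principle is true at the level of $C^2$ for smooth orders, but full regularity requires contact of infinite order. The reason is that near the boundary the operator acts, up to a controlled error, like the differential operator
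$$-\Delta-\frac{2-\alpha}{2\delta}\,\nabla\delta\cdot\nabla .$$

Section 2 introduces the model and solves it. Section 3 proves the integral criterion, and Section 4 the sharp smoothness estimate. In Section 5 we use this estimate to prove second-order convergence of a difference scheme on uniform grids when $k\ge2$.

\section{A variable-order sFDE model and its wellposedness}
\subsection{Model problem}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary and inner unit normal $n$. Let $\sigma_d$ be the area of the unit sphere, with $\sigma_1=2$, and let $B_t=B(0,t)$. Fix $\delta\in C^\infty(\Ob)$ that equals the distance to $\partial\Omega$ near $\partial\Omega$ and satisfies $0<\delta\le1/2$ and $|\nabla\delta|\le1$ in $\Omega$. We put $\delta=0$ outside $\Omega$. A \emph{strip} is a set $\{0<\delta<r_0\}$ with $r_0$ small. We write
$$\rho=\rho(x,y):=|x-y|+\delta(x),\qquad\text{so that}\quad\delta(y)\le\rho(x,y),\quad\rho(y,x)\le2\rho(x,y).$$

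For $0<s\le2$ let $A_s=(-\Delta)^{s/2}$ be the operator with symbol $|\xi|^s$. For $s<2$,
\begin{equation}\label{As}
A_sw(x)=\frac{c_s}2\int_{\R^d}\frac{2w(x)-w(x+y)-w(x-y)}{|y|^{d+s}}\,dy,\qquad
c_s=\frac{2^s\Gamma(\frac{d+s}2)}{\pi^{d/2}|\Gamma(-\frac s2)|}.
\end{equation}
The constant $c_s$ is smooth on $(0,2]$, and
\begin{equation}\label{cs}
c_s=\frac{2d}{\sigma_d}(2-s)+O\big((2-s)^2\big).
\end{equation}
We consider the problem
\begin{equation}\label{model}
\A u(x):=(A_{\alpha(x)}u)(x)=f(x),\quad x\in\Omega;\qquad u=0\quad\text{in }\R^d\setminus\Omega .
\end{equation}
Throughout the paper we assume that
\begin{equation}\label{standing}
\alpha\in C(\Ob)\cap C^\infty(\Omega),\qquad0<\alpha_{min}\le\alpha\le2,\qquad f\in L^\infty(\Omega)\cap C^\infty(\Omega),
\end{equation}
and we put $\eps:=2-\alpha$. A solution is a function $u\in C(\R^d)\cap C^2(\Omega)$ that satisfies \eqref{model} pointwise. The positive constants $c,C$ may change from line to line. They never depend on the points under consideration or on the mesh size.

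\subsection{Barriers and interior estimates}

Put $\Tail_s(V)=\int_{|\zeta|>1/2}|V(\zeta)||\zeta|^{-d-s}d\zeta$. We split \eqref{As} at $|y|=1/2$ and use Taylor's formula and \eqref{cs}. This gives, uniformly for $\alpha_{min}\le s\le2$,
\begin{align}
|A_sV(0)|&\le C\big(\|V\|_{C^2(B_{1/2})}+\Tail_s(V)\big),\label{B1}\\
|A_sV(0)+\Delta V(0)|&\le C(2-s)\big(\|V\|_{C^{2,1/4}(B_{1/2})}+\Tail_s(V)\big).\label{B2}
\end{align}
We also use the classical half-space formula, which follows from the Fourier transform of $t_+^p$: for $0<p<s$ and $y_d>0$,
\begin{equation}\label{half}
A_s(y_d)_+^p=\gamma(s,p)\,y_d^{p-s},\qquad
\gamma(s,p)=\frac{\Gamma(1+p)\Gamma(s-p)}\pi\sin\Big(\pi\Big(\frac s2-p\Big)\Big).
\end{equation}
In particular, $\gamma(2-t,1)=-t/2+O(t^2)$ as $t\to0$.

The function $A_se^{-|\cdot|^2}(y)$ is jointly continuous in $(s,y)$ and positive at $y=0$. Hence a suitable Gaussian $\Psi_0=Ce^{-|x|^2/R^2}$ satisfies $A_s\Psi_0\ge2$ in $\Omega$ for all $s\in[\alpha_{min},2]$.

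This yields the \emph{maximum principle}. Let $\Omega'\subset\Omega$ be open, and let $w\in C(\R^d)\cap C^2(\Omega')$ be bounded. If $\A w\ge0$ in $\Omega'$ and $w\ge0$ outside $\Omega'$, then $w\ge0$. Indeed, for $t>0$ a negative minimum of $w+t\Psi_0$ would be attained in $\Omega'$, and there $\A(w+t\Psi_0)\le0$, which is impossible.

For $x$ in a strip we always write $r=\delta(x)$, denote the nearest boundary point by $z$, and set $\ell(\zeta)=(1+\zeta\cdot n(z))_+$. Since $\delta$ is the positive part of a smooth function with bounded derivatives,
\begin{equation}\label{flat}
|r^{-1}\delta(x+r\zeta)-\ell(\zeta)|\le Cr|\zeta|^2,\qquad\zeta\in\R^d .
\end{equation}
The next lemma adapts the usual barriers of the constant-order theory \cite{RS} to variable exponents.

\begin{lemma}\label{power}
Let $0<p_0\le1$ and $p\in C^2(\Ob)$ with $p\ge p_0$. At every point $x$ of a strip at which $p(x)\le\alpha(x)-p_0$,
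$$\A(\delta^{p})(x)=r^{p(x)-\alpha(x)}\Big(\gamma\big(\alpha(x),p(x)\big)+O(r^{p_0/4})\Big).$$
\end{lemma}

\begin{proof}
Let $V(\zeta)=r^{-p(x)}\delta(x+r\zeta)^{p(x+r\zeta)}-\ell(\zeta)^{p(x)}$. Direct differentiation gives $\|V\|_{C^2(B_{1/2})}\le Cr^{1/2}$. For $|\zeta|\le r^{-1/4}$ the error in \eqref{flat} is $O(r^{1/2})$, and $|p(x+r\zeta)-p(x)|\le Cr^{3/4}$ whenever $x+r\zeta\in\Omega$. Hence $|V|\le Cr^{p_0/2}(1+|\zeta|)^{p(x)}$ in this ball.

For all $y\in\Omega$ we have $\delta(y)^{p(y)}\le\rho^{p(y)}\le C\rho^{p(x)}$, because $\rho|\ln\rho|$ is bounded. Hence $|V|\le C(1+|\zeta|)^{p(x)}$ on $\R^d$. Together these bounds give $\Tail_{\alpha(x)}(V)\le Cr^{p_0/4}$. Now apply \eqref{B1} and \eqref{half}.
\end{proof}

\begin{lemma}\label{interior}
Let $a,F\in C^\infty(\overline B_{1/2})$ with $0<s_0<s_1\le a\le2$. Let $V$ be bounded and compactly supported, with $A_{a(\zeta)}V(\zeta)=F(\zeta)$ in $B_{1/2}$ in the sense of distributions. Then $V$ is smooth in $B_{1/4}$, and for each $j$ there is $m$ such that
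$$\|V\|_{C^j(B_{1/4})}\le C\big(\|F\|_{C^m(B_{1/2})}+\|V\|_{L^\infty(B_{1/2})}+\Tail_{s_0}(V)\big).$$
Here $C$ depends only on $j,d,s_0,s_1$ and a bound for $\|a\|_{C^m}$.
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(B_{1/2})$ equal to $1$ on $B_{3/8}$. By \eqref{As}, the contribution of $(1-\chi)V$ to the equation is smooth in $B_{1/3}$ and is controlled by the last two norms. The gap $s_1-s_0$ absorbs the logarithms produced by differentiating the exponent. On $\chi V$, the low-frequency part of the symbol $q=|\xi|^{a(\zeta)}$ acts as a smoothing operator. For $|\xi|\ge1$,
$$1\le q\le|\xi|^2,\qquad|\partial_\zeta^\beta\partial_\xi^{\beta'}q|\le C_{\beta,\beta'}\,q\,|\xi|^{|\beta|/2-|\beta'|}.$$
An operator whose symbol satisfies these inequalities has a left parametrix with symbol in $S^0_{1,1/2}$ \cite[Theorem 5.1]{Shu}. Finitely many steps of its construction give a remainder that maps $L^2$ into $C^j$, and these steps involve only finitely many of the constants $C_{\beta,\beta'}$. Applying this truncated parametrix and using pseudolocality proves the lemma.
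\end{proof}

\subsection{Solution of the model problem}

\begin{theorem}\label{T1}
Under \eqref{standing}, problem \eqref{model} has a unique solution, and it is smooth in $\Omega$. If in addition $\alpha\in C^2(\Ob)$, then
$$|u(x)|\le C\|f\|_\infty\,\delta(x)^{\alpha(x)/2},$$
and if moreover $f>0$ in $\Omega$, then $u(x)\ge c\,\delta(x)^{\alpha(x)/2}$.
\end{theorem}

\begin{proof}
Uniqueness follows from the maximum principle. Let $p_0=\alpha_{min}/4$. Then $\gamma(s,p_0)\ge c$ for $s\in[\alpha_{min},2]$, so $\A\delta^{p_0}\ge3$ in a strip $S$ by Lemma \ref{power}. Let $\Omega_m=\{\delta>1/m\}$. Multiplying $\delta^{p_0}$ by a cutoff that equals $1$ on a large compact subset of $\Omega$, we obtain $b_m\in C_c^\infty(\Omega)$ with
$$0\le b_m\le\delta^{p_0},\qquad b_m=\delta^{p_0}\ \text{ in }\Omega_m,\qquad\A b_m\ge2\ \text{ in }S\cap\Omega_m .$$
Define $\A^tw(x)=t^{-1}\big(w(x)-(e^{-tA_{\alpha(x)}}w)(x)\big)$. As $t\to0$, $\A^tw\to\A w$ uniformly for Schwartz functions $w$. We choose $t_m\to0$ so that $\A^{t_m}\Psi_0\ge1$ in $\Omega$ and $\A^{t_m}b_m\ge1$ in $S\cap\Omega_m$.

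The kernel of $e^{-t_mA_s}$ is a positive probability density that depends continuously on $s$. Therefore the problem $\A^{t_m}u_m=f$ in $\Omega_m$, $u_m=0$ elsewhere, is a fixed point equation for an order-preserving contraction on bounded Borel functions. The same is true on any Borel subset of $\Omega_m$. So $u_m$ exists, and comparison first with $\Psi_0$ and then with $b_m$ on $S\cap\Omega_m$ gives $|u_m|\le C\|f\|_\infty\delta^{p_0}$. A subsequence converges weakly-$*$ to a function $u$ with the same bound, and $\hat u_m\to\hat u$ boundedly and pointwise.

For $\varphi\in C_c^\infty(\Omega)$, the integrals $\int\varphi(x)e^{ix\cdot\xi}\,t^{-1}(1-e^{-t|\xi|^{\alpha(x)}})\,dx$ decay rapidly in $\xi$, uniformly in $t$. This holds because every $x$-derivative of the symbol is $O(|\xi|^3)$ for $|\xi|\ge1$. By dominated convergence, $\A u=f$ in the sense of distributions. Lemma \ref{interior}, rescaled, shows that $u$ is smooth in $\Omega$, so $u$ is a solution.

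If $f>0$, then $u\ge0$. In fact $u>0$ in $\Omega$, since $\A u\le0$ at a zero of $u$.

Finally let $\alpha\in C^2(\Ob)$, $\kappa=p_0/8$ and $\Psi_\pm=\delta^{\alpha/2}\mp\delta^{\alpha/2+\kappa}$. Both functions are comparable to $\delta^{\alpha/2}$. We have $\gamma(s,s/2)=0$ and $\gamma(s,s/2+\kappa)\le-c$. Lemma \ref{power} thus gives $\pm\A\Psi_\pm\ge c\,\delta^{\kappa-\alpha/2}\ge c$ in a strip. Outside the strip $|u|\le C\|f\|_\infty\Psi_+$, and $u\ge c\Psi_-$ if $f>0$. After enlarging $C$, the maximum principle extends both bounds to the strip.
\end{proof}

\section{An integral criterion for linear boundary growth}

We now let $\alpha$ approach $2$ at an arbitrary rate, which may vary along the boundary. For bounded $g$ define
$$Wg(x)=\frac1{\sigma_d}\int_\Omega\frac{g(y)}{(|x-y|+\delta(x))^d}\,dy .$$

\begin{theorem}\label{T2}
Assume \eqref{standing}, that $\alpha=2$ on $\partial\Omega$, and that $\delta|\nabla\alpha|$ is bounded. Let $f>0$ in $\Omega$. For every $\eta\in(0,1)$ there are $c,C>0$ such that
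\begin{equation}\label{law}
c\,\delta\,e^{(1-\eta)W\eps}\le u\le C\,\delta\,e^{(1+\eta)W\eps}\qquad\text{in }\Omega .
\end{equation}
The upper bound holds for $|u|$ without the sign condition on $f$. In particular, for $f>0$ and $z\in\partial\Omega$, the quotient $u(z+tn(z))/t$ stays bounded as $t\downarrow0$ if
\begin{equation}\label{test}
I(z):=\int_\Omega\frac{2-\alpha(y)}{|y-z|^d}\,dy<\infty,
\end{equation}
and tends to infinity otherwise. Moreover, $u\asymp\delta$ in $\Omega$ if and only if $I$ is bounded on $\partial\Omega$.
\end{theorem}

The exponential barriers below are modelled on estimates for Schr\"odinger operators \cite{FNV,GH}, and the majorant in Step 4 is the iteration of Rubio de Francia \cite{RdF}. The integral \eqref{test} has the form of the Beurling--Dahlberg test for minimal thinness \cite{Dah}.

\begin{proof}
\emph{Step 1: a potential.} Let $-\Delta\psi=1$ in $\Omega$ and $\psi=0$ outside $\Omega$. Then $\psi/\delta$ is smooth and positive on $\Ob$. The Green function $G$ of $-\Delta$ satisfies the classical bounds \cite{CZ,Wid}
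\begin{equation}\label{green}
G(x,y)\le C\min\Big\{\frac{\delta(x)}{|x-y|^{d-1}},\frac{\delta(x)\delta(y)}{|x-y|^d}\Big\},\qquad|\nabla_xG(x,y)|\le\frac C{|x-y|^{d-1}} .
\end{equation}
For $d=1$, these bounds and the facts about the Poisson kernel used below follow from the explicit formulas. For bounded $g$ set
$$Tg(x)=\int_\Omega\tau(x,y)g(y)\,dy,\qquad\tau(x,y)=\frac{G(x,y)\psi(y)}{\psi(x)\delta(y)^2},$$
so that $-\Delta(\psi\,Tg)=g\psi/\delta^2$. We claim that
\begin{gather}
\delta(x)|\nabla_x\tau(x,y)|\le CK(x,y),\qquad K(x,y):=\delta(x)\rho^{-2}|x-y|^{1-d},\label{grad}\\
|Tg-2Wg|\le C\|g\|_\infty .\label{TW}
\end{gather}

If $|x-y|<\delta(x)/2$, then \eqref{grad} follows directly from \eqref{green}. Otherwise $R=|x-y|\asymp\rho$. The function $G(\cdot,y)$ is harmonic in $\Omega\cap B(x,R/2)$, vanishes on $\partial\Omega$, and is $O(\delta(y)R^{1-d})$ there. Boundary Schauder estimates bound its derivatives of order $j\le2$ by $C\delta(y)R^{1-d-j}$ in $\Omega\cap B(x,R/4)$. This gives $|\nabla_x(G/\psi)|\le C\delta(y)R^{-1-d}$. When $\delta(x)$ is much smaller than $R$, we use here that $G/\delta$ is the mean of the normal derivative of $G$ over the segment $[z,x]$. Thus \eqref{grad} holds.

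It suffices to prove \eqref{TW} for $x$ in a strip. By \eqref{green}, the region $|y-z|\le4r$ contributes $O(\|g\|_\infty)$ to both integrals. In the remaining region we replace $\tau(x,y)$ by its limit $\tau(z,y)$, and $\rho^{-d}$ by $|y-z|^{-d}$. By \eqref{grad} the errors are $O(r|y-z|^{-d-1})$, which has bounded integral there.

Let $P(y,z)$ be the Poisson kernel. Comparison with the Poisson kernels of an interior tangent ball and of the complement of an exterior tangent ball at $z$ gives
$$\sigma_d|y-z|^dP(y,z)=2(y-z)\cdot n(z)+O(|y-z|^2)=2\delta(y)+O(|y-z|^2).$$
By \eqref{green} the last error is also $O(\delta(y))$, so it is $O(|y-z|\delta(y)^{1/2})$. Since $\psi/\delta$ is Lipschitz,
$$\tau(z,y)=\frac{P(y,z)}{\delta(y)}\,\frac{(\psi/\delta)(y)}{(\psi/\delta)(z)}=\frac2{\sigma_d|y-z|^d}+O\big(|y-z|^{1-d}\delta(y)^{-1/2}\big).$$
The integral of $\delta^{-1/2}$ over the part of $\Omega$ in any ball of radius $t$ is $O(t^{d-1/2})$. Summing over dyadic shells proves \eqref{TW}. The same summation gives
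\begin{equation}\label{mass}
\int_{\Omega\setminus B(x,t)}K(x,y)\Big(\frac\rho{\delta(y)}\Big)^{1/2}dy\le C\min\Big\{1,\frac{\delta(x)}t\Big\},\qquad t>0 .
\end{equation}

\emph{Step 2: the barriers.} Let $\mathcal G$ be the space of all $g\in C(\Ob)$ that vanish on $\partial\Omega$ and for which the functions $g(x+\delta(x)\,\cdot)$, $x\in\Omega$, are bounded in $C^{1/2}(B_{3/4})$. It contains $\eps$ and $\delta^{1/2}$. For $g\in\mathcal G$ let $\phi=Tg$ and $\Psi=\psi e^\phi$, with $\Psi=0$ outside $\Omega$. We show that, uniformly as $\delta\to0$,
\begin{equation}\label{key}
\frac{\delta^\alpha\A\Psi}\Psi=g-\delta^2|\nabla\phi|^2-\Big(\frac12+o(1)\Big)\eps+o(\delta^{1/2}).
\end{equation}

The equation for $\psi\phi$ reads
\begin{equation}\label{phieq}
-\Delta\phi-2\psi^{-1}\nabla\psi\cdot\nabla\phi=g\delta^{-2}-\phi/\psi .
\end{equation}
By \eqref{TW} we have $|\phi|\le C|\ln\delta|$, and therefore
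\begin{equation}\label{local}
-\frac{\delta^2\Delta\Psi}\Psi=g-\delta^2|\nabla\phi|^2+\frac{\delta^2(1-\phi)}\psi=g-\delta^2|\nabla\phi|^2+o(\delta^{1/2}).
\end{equation}

Since $g$ vanishes on $\partial\Omega$, \eqref{grad} and \eqref{mass} show that $\delta|\nabla\phi|$ is bounded and tends to $0$ at $\partial\Omega$. In particular it is at most $1/8$ in a strip $\{\delta<r_1\}$. Given $x,y\in\Omega$, move each of them inward along the normal until $\delta\ge\min\{\rho,r_1\}$. The resulting points can be joined by a path of length $O(\rho)$ on which $\delta\ge c\rho$. Integrating $\nabla\phi$ along the three pieces gives
\begin{equation}\label{dom}
|\phi(y)-\phi(x)|\le\frac18\ln\frac{\rho^2}{\delta(x)\delta(y)}+C,\qquad\text{hence}\quad\frac{\Psi(y)}{\Psi(x)}\le C\Big(\frac\rho{\delta(x)}\Big)^{9/8}.
\end{equation}
The first bound also shows that $\Psi\le C\delta^{7/8}$, so $\Psi$ is continuous on $\R^d$.

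For $x$ in a strip, rotate so that $n(z)=e_d$, and put
$$\Phi(\zeta)=\phi(x+r\zeta)-\phi(x),\qquad V(\zeta)=\frac{\Psi(x+r\zeta)}{\Psi(x)}-\ell(\zeta).$$
As $r\to0$, $\Phi\to0$ locally uniformly in $\{\zeta_d>-1\}$. By \eqref{phieq} and interior Schauder estimates, $\Phi$ is bounded in $C^{2,1/2}(B_{1/2})$. By interpolation, $\Phi$ and $V$ tend to $0$ in $C^{2,1/4}(B_{1/2})$. Also $V\to0$ pointwise off the plane $\zeta_d=-1$, and $|V|\le C(1+|\zeta|)^{9/8}$ by \eqref{dom}. Since $s=\alpha(x)\ge3/2$ for small $r$, dominated convergence gives $\Tail_s(V)\to0$. These limits hold along every sequence of points with $r\to0$. By \eqref{B2} and \eqref{half},
$$\frac{r^s\A\Psi(x)}{\Psi(x)}=\gamma(s,1)+A_sV(0)=-\frac{\eps(x)}2-\frac{r^2\Delta\Psi(x)}{\Psi(x)}+o(1)\,\eps(x).$$
Together with \eqref{local} this proves \eqref{key}.

\emph{Step 3: the lower bound.} Take $g=\frac{1-\eta}2\eps-\delta^{1/2}$. By \eqref{key}, $\A\Psi\le0$ in a strip. As $u>0$ in $\Omega$, we have $u\ge c\Psi$ outside the strip, and then everywhere by the maximum principle. The function $W(\delta^{1/2})$ is bounded, because $\delta(y)\le\rho$. So \eqref{TW} gives $\phi=(1-\eta)W\eps+O(1)$, which proves the lower bound.

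\emph{Step 4: the upper bound.} Here the gradient term in \eqref{key} has the wrong sign, and it is not bounded pointwise by $\eps$. We absorb it by enlarging $g$. Define
$$Hg(x)=\int_\Omega H(x,y)g(y)\,dy,\qquad H(x,y)=K(x,y)\big(\delta(y)/\rho\big)^{1/2}.$$
We have $H\le K$ and $|\nabla_xH|\le CK\big(\delta(x)^{-1}+|x-y|^{-1}\big)$. With \eqref{mass}, this shows that $H$ is a bounded positive operator on the continuous functions vanishing on $\partial\Omega$, and that its range lies in $\mathcal G$.

Next we show that
\begin{equation}\label{WH}
W(Hg)\le C_1Wg\qquad\text{for }g\ge0 .
\end{equation}
It suffices to bound $\int_\Omega\rho(x,y)^{-d}H(y,y')\,dy$ by $CR^{-d}$, where $R=\rho(x,y')$. In the region $\rho(x,y)\ge R/2$ this follows from
$$\int_\Omega H(y,y')\,dy\le C\int_0^\infty\frac{\delta(y')^{1/2}}{(t+\delta(y'))^{3/2}}\,dt\le C .$$
In the region $\rho(x,y)<R/2$ we have $|y-y'|\ge R/2$, so $H(y,y')\le C\delta(y)R^{-1-d}\le C\rho(x,y)R^{-1-d}$. The integral of $\rho(x,y)^{1-d}$ over this region is $O(R)$. This proves \eqref{WH}.

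For small $\eta>0$ let
$$g_0=\frac{1+\eta}2\eps+\delta^{1/2},\qquad g=\sum_{j\ge0}(\eta H)^jg_0 .$$
Then $g=g_0+\eta Hg$ is a nonnegative element of $\mathcal G$. By \eqref{grad}, the Cauchy--Schwarz inequality and \eqref{mass},
$$\delta^2|\nabla\phi|^2(x)\le C\,Hg(x)\int_\Omega K(x,y)\Big(\frac\rho{\delta(y)}\Big)^{1/2}g(y)\,dy=o(1)\,Hg(x).$$
So the term $\eta Hg$ absorbs the gradient term in \eqref{key}. Since $\phi\ge0$, we obtain $\A\Psi\ge\frac12\delta^{1/2-\alpha}\Psi\ge c$ in a strip. The maximum principle gives $|u|\le C\Psi$. By \eqref{WH}, $Wg\le(1-C_1\eta)^{-1}Wg_0$, and \eqref{TW} yields
$$\phi\le\frac{1+\eta}{1-C_1\eta}\,W\eps+C .$$
Since $C_1$ does not depend on $\eta$, this proves \eqref{law}.

Finally, $|y-z|\le\rho(z+tn(z),y)\le|y-z|+2t$ for small $t$. Hence $W\eps(z+tn(z))$ is at most $I(z)/\sigma_d$ and converges to it as $t\downarrow0$. The remaining assertions follow from this and \eqref{law}.
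\end{proof}

\begin{remark}
If $\alpha=2-a/|\ln\delta|$ near $\partial\Omega$ with $a>0$, then $W\eps=(a/2+o(1))\ln|\ln\delta|$. For $f=1$ we get $u=\delta|\ln\delta|^{a/2+o(1)}$. The order has the integer limit $2$, yet the normal derivative is infinite at every boundary point.
\end{remark}

\section{A sharp smoothness estimate}

From now on $\alpha\in C^\infty(\Ob)$. Let $k\in\{0,1,\dots,\infty\}$ be the supremum of the integers $j$ with $\eps=O(\delta^j)$. If $k$ is finite, then $\eps/\delta^k$ is smooth on $\Ob$ and does not vanish identically on $\partial\Omega$.

\begin{theorem}\label{T3}
Let $\alpha,f\in C^\infty(\Ob)$, and let $u$ solve \eqref{model}.
\begin{enumerate}
\item[(i)] If $k=0$ and $f>0$ in $\Omega$, then $u$ is not Lipschitz on $\Ob$.
\item[(ii)] If $1\le k<\infty$, then $u\in C^{k+1,\theta}(\Ob)$ for every $\theta\in(0,1)$. If $k=\infty$, then $u\in C^\infty(\Ob)$.
\item[(iii)] If $1\le k<\infty$ and $u\in C^{k+1,1}(\Ob)$, then
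\begin{equation}\label{compat}
f(z)+\tfrac12\,\partial_n\alpha(z)\,\partial_nu(z)=0
\end{equation}
at every $z\in\partial\Omega$ where $\eps/\delta^k\ne0$. This fails for $f=\delta$ if $k=1$, and for $f=1$ if $k\ge2$.
\end{enumerate}
Thus $u\in C^2(\Ob)$ for all $f\in C^\infty(\Ob)$ if and only if $\alpha=2$ on $\partial\Omega$, and $u\in C^\infty(\Ob)$ for all such $f$ if and only if $k=\infty$.
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{T1}. Let $k\ge1$. Steps 1--3 use only that $\eps/\delta^k$ is smooth, so if $k=\infty$ they apply with every finite $k$. For a base point $x$ with $r=\delta(x)$, we write $F=\OO(t)$ if $r^j|\nabla^jF|\le C_jt$ in $B(x,r/4)$ for every $j\ge0$, uniformly in $x$. For example, $\eps=\OO(r^k)$.

\emph{Step 1: comparison with the Laplacian.} Let $1\le\mu<2$. Suppose that $|w(y)|\le C\rho(x,y)^\mu$ on $\R^d$ and that $r^j|\nabla^jw|\le C_jr^\mu$ in $B(x,r/2)$ for all $j$. We claim that for small $r$
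\begin{equation}\label{compare}
(\A+\Delta)w=\OO\big(r^{k+\mu-2}|\ln r|\big).
\end{equation}
Put $V(\zeta)=r^{-\mu}w(x+r\zeta)$ and $E(s,\zeta)=A_sV(\zeta)$. All derivatives of $E$ are bounded on $[1+\mu/2,2]\times B_{1/4}$. To see this, split $V$ with the cutoff of Lemma \ref{interior}. Use the Fourier transform for $\chi V$, and use \eqref{As} and the smoothness of $c_s$ for $(1-\chi)V$. With $t=\eps(x+r\zeta)$,
$$(\A+\Delta)w(x+r\zeta)=r^{\mu-2}\big(r^{t}E(2-t,\zeta)-E(2,\zeta)\big).$$
The function $t$ and all its $\zeta$-derivatives are $O(r^k)$, so \eqref{compare} follows.

\emph{Step 2: first derivatives.} Since $\eps|\ln\delta|$ is bounded, Theorem \ref{T1} gives $|u|\le C\delta$. For small $r$, apply Lemma \ref{interior} to $V(\zeta)=r^{-1}u(x+r\zeta)$ with $s_0=3/2$ and $s_1=7/4$. The order $\alpha(x+r\zeta)$ and the source $r^{\alpha(x+r\zeta)-1}f(x+r\zeta)$ are bounded in every $C^m(B_{1/2})$. Hence $|\nabla^ju|\le C_j\delta^{1-j}$ in $\Omega$.

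Now \eqref{compare} with $w=u$ and $\mu=1$ gives
\begin{equation}\label{lap}
\Delta u=\OO(|\ln r|).
\end{equation}
So $\Delta u\in L^q(\Omega)$ for all finite $q$. For $q>d$, the $W^{2,q}$ solution of the Dirichlet problem with this Laplacian \cite[Theorem 9.15]{GT} differs from $u$ by a harmonic function that is continuous on $\Ob$ and vanishes on $\partial\Omega$. It therefore equals $u$, and $u\in C^{1,\theta}(\Ob)$ for all $\theta<1$.

\emph{Step 3: a local equation.} Let $\Pi=\{y:(y-z)\cdot n(z)>0\}$, and put
\begin{equation}\label{split}
\lambda(y)=\big((y-z)\cdot n(z)\big)_+,\qquad b=\partial_nu(z),\qquad w=u-b\lambda .
\end{equation}
On the symmetric difference $\Omega\triangle\Pi$ we have $|(y-z)\cdot n(z)|\le C|y-z|^2$. With Step 2 this gives $|w|\le C\rho^{1+\theta}$ on $\R^d$. By \eqref{lap} and interior estimates for the Poisson equation, $r^j|\nabla^jw|\le C_jr^{1+\theta}$ in $B(x,r/2)$. So \eqref{compare} applies to $w$ with $\mu=1+\theta$.

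We have $\lambda/\delta=1+\OO(r)$ and $\lambda^\eps=1+\OO(r|\ln r|)$. Hence, by \eqref{half},
$$(\A+\Delta)\lambda=\gamma(\alpha,1)\lambda^{\eps-1}=-\frac\eps{2\delta}+\OO(r^k|\ln r|).$$
Also $\nabla\delta\cdot\nabla u=b+\OO(r^\theta)$. Combining these estimates gives
\begin{equation}\label{Leq}
Lu-f=\OO\big(r^{k-1+\theta}|\ln r|\big),\qquad L:=-\Delta-\frac\eps{2\delta}\nabla\delta\cdot\nabla .
\end{equation}
As $\theta<1$ is arbitrary, the logarithm can be dropped. Thus $F=Lu-f$ satisfies $|\nabla^jF|\le C_j\delta^{k-1+\theta-j}$ for all $j$. Its derivatives of order at most $k-1$ vanish on $\partial\Omega$. Integrating the bound for $j=k$ along the paths used for \eqref{dom} shows that $F\in C^{k-1,\theta}(\Ob)$.

The coefficients of $L$ are smooth on $\Ob$. We apply the global Schauder theory \cite[Theorems 6.14 and 6.19]{GT} repeatedly to
$$-\Delta u=f+F+\frac\eps{2\delta}\nabla\delta\cdot\nabla u,$$
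starting from $u\in C^{1,\theta}(\Ob)$. This gives $u\in C^{k+1,\theta}(\Ob)$ and proves (ii).

\emph{Step 4: the logarithmic term.} Fix $z\in\partial\Omega$ with $(\eps/\delta^k)(z)\neq0$, and let $x=z+rn(z)$ with $r\to0$. In this step $\eps=\eps(x)\asymp r^k$ and $s=2-\eps$. Note that $\eps/r$ and $\eps\ln^2r$ are bounded, and that $u\in C^{2,1/2}(\Ob)$. We use the splitting \eqref{split}. By \eqref{half},
\begin{equation}\label{p1}
-A_s(b\lambda)(x)=\frac{\eps b}{2r}(1+\eps\ln r)+O(\eps).
\end{equation}
By Taylor's formula and \eqref{cs}, the ball $B(x,r/2)$ contributes to $-A_sw(x)$ the amount
\begin{equation}\label{p2}
c_s\frac{\sigma_d}{2d}\frac{(r/2)^\eps}\eps\Delta u(x)+O(\eps)=\Delta u(x)+\eps\ln r\,\Delta u(z)+O(\eps).
\end{equation}

The remaining part is $c_s\int_{|y-x|>r/2}(w(y)-w(x))|y-x|^{-d-s}dy$. We have $|w(y)|\le C\min\{|y-z|^2,|y-z|\}$. Hence the term $w(x)$, the region $|y-z|<2r$ and the region $|y-z|>1$ each contribute $O(1)$ to the integral. In the annulus $2r<|y-z|<1$ we may replace $|y-x|$ by $|y-z|$ with an error $O(1)$.

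Let $Q(y)=\frac12(y-z)\cdot\nabla^2u(z)(y-z)$. Off $\Omega\triangle\Pi$ we have $w=Q1_\Pi+O(|y-z|^{5/2})$, and $\Omega\triangle\Pi$ has measure $O(t^{d+1})$ in $B(z,t)$. So we may also replace $w$ by $Q1_\Pi$ with an error $O(1)$. Since $Q$ is even about $z$, its integral over a half of the unit sphere centred at $z$ is $\sigma_d\Delta u(z)/(4d)$. The remaining part is therefore
\begin{equation}\label{p3}
c_s\Big(\frac{\sigma_d}{4d}\Delta u(z)\int_{2r}^1t^{\eps-1}dt+O(1)\Big)=-\frac12\eps\ln r\,\Delta u(z)+O(\eps).
\end{equation}

The sum of \eqref{p1}--\eqref{p3} is $-f(x)$. We have $b=\nabla\delta\cdot\nabla u(x)+O(r)$ and $\eps/r=-\partial_n\alpha(z)+O(r)$. Hence
$$F(x)=\tfrac12\eps\ln r\,\big(\Delta u(z)-b\,\partial_n\alpha(z)\big)+O(\eps).$$
The identity $F(z)=0$ says that $\Delta u(z)=-f(z)+\frac12b\,\partial_n\alpha(z)$. Therefore
\begin{equation}\label{log}
F(x)=\tfrac12\eps|\ln r|\Big(f(z)+\tfrac12\partial_n\alpha(z)\partial_nu(z)\Big)+O(\eps).
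\end{equation}
If $u\in C^{k+1,1}(\Ob)$, then $F\in C^{k-1,1}(\Ob)$. Its derivatives up to order $k-1$ vanish at $z$, so $F(x)=O(r^k)=O(\eps)$. Then \eqref{log} forces \eqref{compat}.

If $k\ge2$, then $\partial_n\alpha(z)=0$, so \eqref{compat} fails for $f=1$. If $k=1$ and $f=\delta$, then $f(z)=0$ and $\partial_n\alpha(z)\ne0$, while $\partial_nu(z)>0$ by Theorem \ref{T1}. So \eqref{compat} fails in this case too.
\end{proof}

\begin{remark}\label{taylor}
Let $k\ge1$, and let $P_x$ be the quadratic Taylor polynomial of $u$ at $x$. Then $|u-P_x|\le Cr^{5/2}$ in $B(x,r/2)$. Moreover $L(u-P_x)=(f-LP_x)+F$, where $f-LP_x$ has bounded derivatives and equals $-F(x)$ at $x$. Interior estimates for $L$ and \eqref{Leq} give $u-P_x=\OO(r^{5/2})$.
\end{remark}

\section{A second-order scheme on uniform grids}

Let $\Delta_h$ be the standard $(2d+1)$-point Laplacian on $h\mathbb Z^d$. We use the fractional centred difference $A_s^h=(-\Delta_h)^{s/2}$, as in \cite{HSZD}. It has the form
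$$A_s^hw(x)=h^{-s}\sum_{\nu\in\mathbb Z^d\setminus\{0\}}\omega_s(\nu)\big(w(x)-w(x+h\nu)\big),\qquad\omega_s(\nu)\ge0 .$$
Next to the boundary we interpolate, in the manner of Collatz \cite{Col}. Fix $M\ge100\sqrt d$. For a node $x\in\Omega$ with $\delta(x)<Mh$, let $x'$ be a node nearest to $x+3Mh\nabla\delta(x)$. For small $h$ we then have $\delta(x')\ge2Mh$. We seek $u_h$, equal to zero at the nodes outside $\Omega$, such that
\begin{equation}\label{scheme}
\begin{aligned}
A^h_{\alpha(x)}u_h(x)&=f(x)&&\text{if }\delta(x)\ge Mh,\\
u_h(x)-\frac{\delta(x)}{\delta(x')}u_h(x')&=0&&\text{if }0<\delta(x)<Mh .
\end{aligned}
\end{equation}

\begin{theorem}\label{T4}
Let $\alpha,f\in C^\infty(\Ob)$, $k\ge1$ and $0<p\le1/2$. There is $M_0=M_0(\Omega,\alpha,p)$ such that, for each fixed $M\ge M_0$ and all sufficiently small $h$, scheme \eqref{scheme} has a unique solution and
$$\max_{x\in h\mathbb Z^d}|u(x)-u_h(x)|\le\begin{cases}Ch^2,&k\ge2,\\ Ch^{2-p},&k=1 .\end{cases}$$
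\end{theorem}

\begin{proof}
\emph{Step 1: two estimates for $A_s^h$.} The symbols of $A_s^h$ and $A_s$ differ by at most $Ch^2|\xi|^{2+s}$. So for Schwartz functions $\varphi$,
\begin{equation}\label{smooth}
|(A_s^h-A_s)\varphi|\le Ch^2\int|\xi|^{2+s}|\hat\varphi(\xi)|\,d\xi .
\end{equation}
We also have, uniformly for $\alpha_{min}\le s\le2$,
\begin{equation}\label{weights}
\big|\omega_s(\nu)-c_s|\nu|^{-d-s}\big|\le C(2-s)|\nu|^{-d-s-2},\qquad|\nu|\ge2 .
\end{equation}
This is trivial for $s=2$. For $s<2$, let $\mathsf p_t$ and $\mathsf g_t$ be the heat kernels of $\Delta_1$ and $\Delta$. By subordination, the difference in \eqref{weights} equals
$$\frac1{|\Gamma(-s/2)|}\int_0^\infty\big(\mathsf p_t(\nu)-\mathsf g_t(\nu)\big)\,t^{-1-s/2}dt,$$
and the prefactor is $O(2-s)$. For $t\le1$ and $|\nu|\ge2$, both kernels are $O(t^2|\nu|^{-m})$ for every $m$. For $t\ge1$, rescaling the Fourier integrals by $\sqrt t$ and integrating by parts gives the local limit estimate
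$$|\mathsf p_t(\nu)-\mathsf g_t(\nu)|\le C_mt^{-1-d/2}(1+|\nu|^2/t)^{-m}.$$
Integration in $t$ proves \eqref{weights}.

\emph{Step 2: the residual.} Let $x$ be a node with $r=\delta(x)\ge Mh$, and let $s=\alpha(x)$. Take $\chi_0\in C_c^\infty(B_{1/4})$ equal to $1$ on $B_{1/8}$, and put $\chi=\chi_0((\cdot-x)/r)$. Write
$$u=P_x\,\chi_0(\cdot-x)+\chi w+(1-\chi)w,\qquad w:=u-P_x\,\chi_0(\cdot-x).$$
By \eqref{smooth} and Remark \ref{taylor}, the first two terms contribute $O(h^2)$ and $O(h^2r^{1/2-s})$ to $(A_s^h-A_s)u(x)$.

By Theorem \ref{T3}, $w$ is Lipschitz and has bounded second derivatives off $\partial\Omega$. It has compact support, and $|w(y)|\le C|y-x|$. In the third term we replace $\omega_s(\nu)$ by $c_s|\nu|^{-d-s}$. By \eqref{weights} this costs $O(\eps(x)h^2r^{-1-s})$. What remains is $c_s$ times the error of the midpoint rule for $(1-\chi)w\,|\cdot-x|^{-d-s}$.

On cells that miss $\partial\Omega$, this integrand has second derivatives $O(|y-x|^{-d-s-1})$. These cells contribute $O(h^2r^{-1-s})$ in total. At distance comparable to $t$ from $x$ there are $O((t/h)^{d-1})$ cells that meet $\partial\Omega$, and each has error $O(h^{d+1}t^{-d-s})$. Summing over dyadic $t\ge cr$ again gives $O(h^2r^{-1-s})$. Since $c_s\le C\eps(x)$,
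\begin{equation}\label{res}
|A^h_su(x)-f(x)|\le Ch^2\big(r^{-3/2}+\eps(x)r^{-3}\big)\le Ce_h\,r^{p-2},
\end{equation}
where $e_h=h^2$ if $k\ge2$ and $e_h=h^{2-p}$ if $k=1$. In the boundary rows of \eqref{scheme}, the residual is $\delta(x)\big((u/\delta)(x)-(u/\delta)(x')\big)$. This is $O(h^2)$, because $u/\delta$ is Lipschitz on $\Ob$.

\emph{Step 3: stability.} We split $\delta^p$ with the same cutoff $\chi$. By \eqref{smooth} and \eqref{weights}, the near part and the change of weights cost $O(h^2r^{p-2-s})$. Since $\delta^p$ is $p$-H\"older, the midpoint rule costs $O(h^pr^{-s})$. Thus
$$|(A_s^h-A_s)\delta^p(x)|\le CM^{-p}r^{p-s},$$
with $C$ independent of $M$. By Lemma \ref{power}, $\A\delta^p\ge c\,\delta^{p-\alpha}$ in a strip, and $\A\delta^p$ is bounded in the rest of $\Omega$. Also $\delta^{-\alpha}\asymp\delta^{-2}$. For $M\ge M_0$ we conclude that $A_s^h\delta^p(x)\ge c\,r^{p-2}-C_2$.

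For small $h$, \eqref{smooth} and $\omega_s\ge0$ give $A_s^h(\Psi_01_\Omega)\ge A_s^h\Psi_0\ge1$ in $\Omega$. Let $\mathbf A$ be the matrix of \eqref{scheme}, and let $\mathbf b$ be the vector of values of $\delta^p+C_2\Psi_0$ at the nodes in $\Omega$. Then $(\mathbf A\mathbf b)(x)\ge c\,r^{p-2}$ in the interior rows.

In a boundary row, $\vartheta=\delta(x)/\delta(x')\le1/2$. Hence
$$\delta(x)^p-\vartheta\,\delta(x')^p=(\vartheta^p-\vartheta)\delta(x')^p\ge0,\qquad\Psi_0(x)-\vartheta\Psi_0(x')\ge c$$
for small $h$, so that $(\mathbf A\mathbf b)(x)\ge c$.

The matrix $\mathbf A$ has nonpositive off-diagonal entries, and both $\mathbf b$ and $\mathbf A\mathbf b$ are positive. It is therefore a nonsingular M-matrix, and $\mathbf A^{-1}\ge0$. By Step 2, $|\mathbf A(u-u_h)|\le Ce_h\,\mathbf A\mathbf b$ entrywise. Hence $|u-u_h|\le Ce_h\,\mathbf b\le Ce_h$.
\end{proof}

\begin{remark}
The condition $k\ge2$ means that $\alpha=2$ and $\partial_n\alpha=0$ on $\partial\Omega$. It places no restriction on the values of the order away from the boundary, where the equation may be fractional of any order in $(0,2)$.
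\end{remark}

\end{document}
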